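# A Complete Criterion for Causal Effect Identification Beyond Markov Equivalence without Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Teh, Sadeghi and Soo gave a sufficient condition for several non-equivalent, strictly acyclic MPDAGs to agree on a causal effect. They left open both necessity and the case of general MPDAGs. We give a decidable graphical criterion for arbitrary sets of MPDAGs, treatments and outcomes. It is necessary and sufficient for agreement on every positive density whose compatibility with the candidates does not rely on fine-tuned parameters. For agreement on all positive densities, it is always necessary, and it is also sufficient for four classes of candidate sets.

## 1. Introduction

When faithfulness fails, causal discovery may leave several Markov equivalence classes that all fit the observational distribution. A causal effect can then be reported only if the candidates agree on it. For one class with background knowledge, represented by a maximally oriented partially directed acyclic graph (MPDAG), Perković (2020) characterised when this happens. For several classes, Teh et al. (2025) introduced *simultaneous identifiability* and gave a sufficient criterion. The obstacle to a converse is that a counterexample must satisfy the constraints of all candidates at once.

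For example, consider

$$\mathcal G_1:\ X\to M\leftarrow Y,\ \ M\to A,\qquad\qquad \mathcal G_2:\ A\to X\to M\to Y,\ \ A\to M .$$

Let $X,Y$ be independent fair signs and let $0<\epsilon<1/2$. Let $M=(M_1,M_2)$ consist of independent noisy copies of $X$ and $Y$, each correct with probability $(1+\epsilon)/2$. Let $A$ be a sign with $p(a\mid m)=\{1+\epsilon a(m_1+m_2)\}/2$. This distribution is Markovian to both graphs. The mean of $Y$ after setting $X=x$ is $0$ under $\mathcal G_1$ and $-\epsilon^4x/(1-\epsilon^4)$ under $\mathcal G_2$.

The distribution is faithful to no DAG on the four variables, yet it involves no cancellation of parameters. It is compatible with both graphs because of the finer graph $X\to M_1\to A\leftarrow M_2\leftarrow Y$. We call such densities *structural*. The notion applies the stability principle of Pearl (2009) to components of variables. That grouping variables can destroy faithfulness was studied by Parviainen and Kaski (2017) and Wahl et al. (2024).

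We characterise agreement on all structural densities, with no restriction on the candidates or on the size of the finer graph (Theorem 3.3). The characterisation is exact for simultaneous identifiability itself in four classes of candidate sets (Theorem 3.5). We also correct the sufficient criterion of Teh et al., weaken its hypotheses and extend it to all MPDAGs (Theorem 3.6).

Related work mostly fixes the graph that generates the data. In that setting, Shpitser et al. (2010) characterise valid adjustment sets, and Pearl and Paz (2010) characterise equivalent ones. Freni et al. (2026) give a randomised test of a formula within a parametric family, and Tikka (2026) gives a sufficient test based on a do-calculus derivation. Yvernes et al. (2025) compare notions of identifiability over collections of graphs. Here the generating graph is unknown and ranges over an infinite family.

## 2. Background

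### 2.1. Graphs

We write $\mathrm{Pa}$ and $\mathrm{An}$ for parents and ancestors, and count every node as its own ancestor. A *walk* may repeat nodes and edges. An interior position of a walk is a *collider* if both neighbouring edges point into it. A walk is *open* given $C$ if its colliders are in $C$ and its other interior positions are not. Two sets disjoint from each other and from $C$ are d-separated by $C$ exactly when no open walk joins them.

An MPDAG $\mathcal G$ represents the set $[\mathcal G]$ of DAGs in a Markov equivalence class that contain some prescribed directed edges (Meek, 1995). It is *strictly acyclic* if it has no semi-directed cycle. Its *chain components* are the connected components of its undirected part.

Throughout, $\mathbb G$ is a finite set of MPDAGs on $\boldsymbol V$, and $\mathbb D=\bigcup_{\mathcal G\in\mathbb G}[\mathcal G]$. The sets $\boldsymbol X,\boldsymbol Y\subseteq\boldsymbol V$ are disjoint.

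### 2.2. Causal Effect Identification

Densities are strictly positive with respect to a product measure on standard Borel state spaces, which are not fixed in advance. Equalities hold almost everywhere. A density is *compatible* with $\mathbb G$ if it factorises according to every $\mathcal D\in\mathbb D$. The effect of $\boldsymbol X$ on $\boldsymbol Y$ under $\mathcal D$ is

$$p^{\mathrm{do}_{\mathcal D}(\boldsymbol x)}_{\boldsymbol Y}(\boldsymbol y)=\int\prod_{V\notin\boldsymbol X}p(v\mid \mathrm{pa}_{\mathcal D}(v))\,d(\boldsymbol v\setminus(\boldsymbol x\cup\boldsymbol y)).\tag{1}$$

**Definition 2.1** (Teh et al., 2025). The effect is *simultaneously identifiable* if, for every compatible density, (1) is the same for all $\mathcal D\in\mathbb D$.

An MPDAG satisfies the *path condition* if it has no path $V_0,\dots,V_r$ from $\boldsymbol X$ to $\boldsymbol Y$ such that only $V_0$ is in $\boldsymbol X$, the first edge is undirected, and there is no edge $V_j\to V_i$ with $i<j$.

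**Theorem 2.2** (Perković, 2020). For $\mathbb G=\{\mathcal G\}$, the effect is identifiable if and only if $\mathcal G$ satisfies the path condition. It then equals

$$\int\prod_{B}p(B\mid \mathrm{Pa}_{\mathcal G}(B)\setminus B)\,d(N\setminus \boldsymbol Y),\tag{2}$$

where $N$ is the set of ancestors of $\boldsymbol Y$ after deleting $\boldsymbol X$, and $B$ ranges over the intersections of $N$ with chain components.

Let $RM(\mathcal G)$ be obtained by deleting the directed edges into $\boldsymbol X$ and restricting to the ancestors of $\boldsymbol Y$. Theorem 3.2 of Teh et al. (2025) concerns strictly acyclic candidates that satisfy the path condition. It asks that each pair have matching parents for the treatments that are ancestors of $\boldsymbol Y$ (their condition 2a), or Markov equivalent graphs $RM$ (their condition 2b).

## 3. Results

**Definition 3.1** (Refinement). A *refinement* is a finite DAG $\mathcal K$ on a set $W$, with a labelling $\lambda:W\to\boldsymbol V\cup\{\mathsf{hid},\mathsf{sel}\}$. It *generates* the densities obtained as follows.

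1. Choose a positive kernel for each node given its parents.
2. Condition on a value, of finite marginal density, of the nodes labelled $\mathsf{sel}$.
3. Let each $V\in\boldsymbol V$ be the tuple of nodes labelled $V$. An empty tuple is a constant.

The refinement is *admissible* if, whenever $C$ d-separates $A$ and $B$ in some $\mathcal D\in\mathbb D$, the set $\lambda^{-1}(C\cup\{\mathsf{sel}\})$ d-separates $\lambda^{-1}(A)$ and $\lambda^{-1}(B)$ in $\mathcal K$. It is a *tree* if its skeleton is a tree.

An admissible refinement generates a compatible density whatever its kernels are. Since d-separation is a semi-graphoid, admissibility need only be checked for the local Markov statements of one DAG per candidate.

**Definition 3.2** (Structural Identifiability). A density is *structural* if some admissible refinement generates it. The effect is *structurally identifiable* if, for every structural density, (1) is the same for all $\mathcal D\in\mathbb D$.

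Every compatible density that is faithful to a DAG is structural, and so is the unfaithful density of Section 1.

A *schedule* on $\mathcal K$ is a chain $S_1\subseteq C_1\subseteq\dots\subseteq S_m\subseteq C_m\subseteq W$. The set *treated* at stage $j$ is $Z_j=C_j\setminus S_j$. Fix any topological order of each $\mathcal D\in\mathbb D$. If the treatments appear in this order as $X_1,\dots,X_{m-1}$, the schedule of $\mathcal D$ is

$$S_1=\emptyset,\quad Z_1=\lambda^{-1}(\mathsf{sel}),\qquad S_{k+1}=Z_1\cup\lambda^{-1}(\text{predecessors of }X_k),\quad Z_{k+1}=\lambda^{-1}(X_k).$$

Let $C\subseteq W$ and $v\notin C$. A walk from $v$ is *outward* if it is open given $C$ and its first edge points away from $v$. A *leg* is an outward walk that ends in $C$. The *boundary* $\partial_C(v)$ is the set of ends of legs from $v$. A node $v$ is *exposed* at stage $j$ if $v\notin C_j$ and $\partial_{C_j}(v)$ meets $Z_j$.

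Algorithm 1 records how $v$ is produced once the first $t$ stages have been carried out.

> **Algorithm 1.** The term $T(v,t)$, for $v\in W$ and $0\le t\le m$
>
> 1. If $v\in Z_1\cup\dots\cup Z_t$, return the leaf $\mathrm{set}(v)$.
> 2. Otherwise, if $v$ is exposed at some stage $j\le t$, take the largest such $j$. Return the root $\mathrm{post}(v,\partial_{C_j}(v))$ with children $T(u,j)$, $u\in\partial_{C_j}(v)$.
> 3. Otherwise, let $s$ be the number of stages $j\le t$ with $v\notin C_j$. Return the root $\mathrm{mech}(v)$ with children $T(u,s)$, $u\in\mathrm{Pa}_{\mathcal K}(v)$.

The recursion ends: step 3 moves to parents, and a child from step 2 lies in $C_j$, so its own children have time below $j$. The times are not part of a term. Two terms are equal if their roots and corresponding children are equal.

We call $\mathcal K$ *discordant* for $\mathcal D,\mathcal D'$ if their schedules give different terms $T(y,m)$ for some $y\in\lambda^{-1}(\boldsymbol Y)$. This can be checked in polynomial time, because there are only $|W|(m+1)^2$ comparisons of the form $T(v,t)=T'(v,t')$.

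**Theorem 3.3** (Complete Identification Criterion). Let $\mathbb G$ be any finite set of MPDAGs. The effect of $\boldsymbol X$ on $\boldsymbol Y$ is structurally identifiable if and only if

$$\text{no admissible tree is discordant for two DAGs in }\mathbb D.\tag{T}$$

The effect is then given by (1) for any $\mathcal D\in\mathbb D$. Condition (T) is decidable. If it fails, two DAGs in $\mathbb D$ disagree on a compatible positive density with finite state spaces. In particular, (T) is necessary for simultaneous identifiability.

It follows that (T) does not depend on the chosen topological orders. It also follows that the effect on $\boldsymbol Y$ is structurally identifiable exactly when the effect on each $Y\in\boldsymbol Y$ is. By Theorem 2.2, one DAG suffices for each candidate that satisfies the path condition.

For one treatment, the criterion can be stated directly on the candidates. A *marked walk* is a sequence of nodes of $\boldsymbol V$ in which each interior position is declared a collider or a non-collider. It is *admissible* if, whenever $C$ d-separates $A$ and $B$ in a DAG of $\mathbb D$, no segment joining $A$ and $B$ is open given $C$. A marked walk from $Y\in\boldsymbol Y$ to $X$ is *active* for $\mathcal D$ if $Y\notin\mathrm{Pa}_{\mathcal D}(X)$ and the walk is open given $\mathrm{Pa}_{\mathcal D}(X)\cup\{X\}$.

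**Corollary 3.4** (One Treatment). For $\boldsymbol X=\{X\}$, condition (T) holds if and only if every admissible marked walk from $\boldsymbol Y$ to $X$ is active for all DAGs in $\mathbb D$ or for none. Deciding this is in PSPACE and is coNP-hard.

The next two results concern all compatible densities.

**Theorem 3.5** (Exactness for Simultaneous Identifiability). Condition (T) is necessary and sufficient for simultaneous identifiability in each of the following cases.

1. One candidate entails all d-separations of the others.
2. The candidates are Markov equivalent to DAGs with a common topological order. These DAGs need not respect the background knowledge.
3. No candidate has an unshielded collider.
4. Every skeleton is a forest, and $|\boldsymbol X|=|\boldsymbol Y|=1$.

In cases 1–3, it suffices to test discordance on one refinement, given in the proof.

**Theorem 3.6** (Sufficient Criterion). Suppose that every MPDAG in $\mathbb G$ satisfies the path condition. Link $\mathcal G,\mathcal G'\in\mathbb G$ if there are strictly acyclic MPDAGs $\mathcal H,\mathcal H'$, possibly DAGs, with $[\mathcal H]\subseteq[\mathcal G]$ and $[\mathcal H']\subseteq[\mathcal G']$, for which one of the following holds.

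- (a) $\mathrm{Pa}_{\mathcal H}(X)=\mathrm{Pa}_{\mathcal H'}(X)$ for each $X\in\boldsymbol X$ that is an ancestor of $\boldsymbol Y$ in $\mathcal H$ or $\mathcal H'$.
- (b) $RM(\mathcal H)$ and $RM(\mathcal H')$ are Markov equivalent.
- (c) Both are DAGs, and some refinement that generates every compatible density is not discordant for them. Any DAG in $\mathbb D$ may serve as this refinement.

If the links connect $\mathbb G$, the effect is simultaneously identifiable.

Links (a) and (b) are the conditions of Teh et al., with the correction explained in Section 4.2.

### 3.1. Examples

**Example 1** (A repeated node is needed). For the graphs of Section 1, consider the marked walk $Y,M,A,M,X$ whose only collider is $A$. It is admissible, and it is active for $\mathcal G_2$ only. The shorter walk $Y,M,X$ is not admissible under either marking, because $\mathcal G_1$ entails $X\perp Y$ and $\mathcal G_2$ entails $X\perp Y\mid M$.

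**Example 2** (Conditions 2a and 2b both fail). Let

$$\mathcal G_1:\ X\to A\to B\to Y,\ \ X\to Y,\qquad\qquad \mathcal G_2:\ A\to X\to Y\to B,\ \ A\to B.$$

The parents of $X$ differ, and the two graphs $RM$ have different nodes. On the refinement $\mathcal G_2$, both schedules give $Y$ the root $\mathrm{mech}(Y)$ with the single child $\mathrm{set}(X)$. By link (c), the effect is simultaneously identifiable. It equals $p(y\mid x)$.

**Example 3** (Two treatments). Let $\mathcal K$ be the tree with edges $X_1\to B\to A\leftarrow Y$ and $X_2\to A$. Compare the orders $(X_1,B,A,X_2,Y)$ and $(B,A,X_1,X_2,Y)$. Both give $Y$ the root $\mathrm{post}(Y,\{A,B,X_2\})$. Below its child $\mathrm{mech}(B)$, the first has $\mathrm{set}(X_1)$ and the second has $\mathrm{mech}(X_1)$. Hence the tree is discordant for these orders.

## 4. Discussion and Future Directions

### 4.1. Fine-Tuned Densities

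Condition (T) does not imply simultaneous identifiability for every $\mathbb G$. Take the three DAGs on $\{A,B,X\}$ that each consist of one unshielded collider. Every compatible density has pairwise independent variables, so the effects of $X$ on $A$ and on $B$ are identifiable. Thus (T) holds for $\boldsymbol Y=\{A,B\}$. However, the density $(1+abx/2)/8$ on signs is compatible, and the candidates give the different joint effects $p(a,b)$ and $p(a,b\mid x)$.

We do not characterise agreement on all fine-tuned densities. There is reason for caution about that problem, since the conditional independences implied by two DAGs are undecidable when all finite distributions are allowed (Li, 2024).

### 4.2. The Conditions of Teh et al.

First, the path condition is not necessary for simultaneous identifiability, contrary to a remark in Teh et al. (2025). If the candidates are $X-Y$ and the empty graph, the effect is always $p(y)$. Theorem 3.3 therefore does not assume it.

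Second, their condition 2a compares only the union of the parents of the relevant treatments in each chain component. This is too weak. Let $\mathcal G_1$ have the edges $A\to X_1$, $A\to X_2$ and $X_1-X_2$, and edges from all three nodes to $Y$. Let $\mathcal G_2$ have the edges $X_1\to A\leftarrow Y$ and $A\to X_2$. Both satisfy the path condition. The set $\{X_1,X_2\}$ has parent set $\{A\}$ in both, and $\mathcal G_2$ has no treatment that is an ancestor of $Y$. So condition 2a holds.

Now take a positive binary density Markovian to $\mathcal G_2$, with $X_1,Y$ fair and $p(A=1\mid x_1,y)=(1+x_1+y)/4$. For $x_1=1$, the interventional probability of $Y=1$ is $7/15$ under $\mathcal G_1$ and $1/2$ under $\mathcal G_2$. Link (a) avoids this by comparing parents node by node. It agrees with condition 2a for DAGs and for a single treatment.

### 4.3. Open Questions

The exact complexity of (T) remains open. It would also be useful to know whether (T) is exact for simultaneous identifiability when the candidates share a skeleton, or when they are all the sparsest Markovian graphs of one distribution.

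## A. Proofs

Fix a DAG $\mathcal K$ on $W$, positive kernels with product $p$, a schedule, and values for the treated nodes. Define a law $q_t$ on $W$ as follows. Draw $S_1$ from $p$, set $Z_1$ to its assigned value, draw $S_2\setminus C_1$ from $p(\cdot\mid C_1)$, and continue until $Z_t$ has been set. Then draw the remaining nodes from $p(\cdot\mid C_t)$. In particular, $q_0=p$. Two facts follow directly.

- **(F1)** The law of $S_t$ under $q_t$ does not involve the value assigned to $Z_t$.
- **(F2)** The law of $v$ under $q_t$ depends on $p$ only through its margin on $C_t\cup\{v\}$.

We first show that terms determine these laws, and then that different terms give different laws.

Fix $C\subseteq W$. Following the initial directed stretch of a leg shows that only ancestors of $C$ have legs. For $u,v\in\mathrm{An}(C)\setminus C$, write $u\sim v$ if some walk between them is outward from both ends. This relation is reflexive: descend to the first node in $C$ and retrace the path. It is symmetric, and it is transitive by concatenation. Call its classes *blocks*. Concatenation also shows that all nodes of a block $L$ have the same boundary $\partial L$.

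**Lemma A.1** (Blocks).

1. If $w\in\mathrm{An}(C)$ and $\{w\}\cup\mathrm{Pa}(w)$ meets a block $L$, then this set lies in $L\cup\partial L$. Hence the blocks are independent given $C$, with conditional densities $p(L\mid\partial L)$.
2. Let $v\notin C\cup C'$. If $\partial_C(v)\subseteq C'$ and $\partial_{C'}(v)\subseteq C$, then $v$ has the same outward walks, boundary and block for $C$ and $C'$.

*Proof.* 1. Suppose that $w\in C$, and let $a\in L$ be a parent of $w$. The walks $a\to w$ and $a\to w\leftarrow b$ put $w$ and every parent $b$ in $L\cup\partial L$. If $w\notin C$, append $w\leftarrow b$ to a walk showing $w\sim w$. This puts each parent $b$ in the block of $w$ or its boundary. The last claim follows because the density of $\mathrm{An}(C)$ is the product of its kernels.

2. By hypothesis, the end of a walk that is outward for both sets lies in $C$ exactly when it lies in $C'$. So the walk has the same open one-step extensions for both. Induct on its length. ∎

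**Proposition A.2** (Equal Terms Give Equal Laws). One can assign a random value to every term, without reference to the schedule, so that for every schedule and every $t$ the values of $(T(v,t))_{v\in W}$ have law $q_t$.

*Proof.* We share noise between schedules, as in the twin networks of Balke and Pearl (1994). Take independent uniform variables $\eta_v$, one for each node, and $\eta_{L,\partial}$, one for each pair of node sets.

- A leaf $\mathrm{set}(v)$ takes the assigned value.
- A root $\mathrm{mech}(v)$ uses $\eta_v$ to sample the kernel of $v$ at the values of its children.
- A root $\mathrm{post}(v,\partial)$ determines the block $L$ of $v$, by Lemma A.1(2). It uses $\eta_{L,\partial}$ to sample $p(L\mid\partial)$ at the values of its children, and returns coordinate $v$.

For $t=0$ this is ordinary sampling along $\mathcal K$. Assume the claim for $t-1$, and consider the blocks of $C_t$.

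For $v\in S_t$, Algorithm 1 gives $T(v,t)=T(v,t-1)$. The same holds on a block $L$ that is not exposed at stage $t$. Indeed, step 2 is unaffected, and in step 3 the parents lie in $L\cup\partial L\subseteq L\cup S_t$, so induction along $\mathcal K$ applies. Under $q_{t-1}$, the conditional law given $S_t$ is $p(\cdot\mid S_t)$. By Lemma A.1, the unexposed blocks therefore have conditional law $\prod_Lp(L\mid\partial L)$.

The nodes of $Z_t$ take their assigned values. Each exposed block is sampled from $p(L\mid\partial L)$ using $\eta_{L,\partial L}$. This noise was not used at time $t-1$, because $\partial L$ meets $Z_t$, whereas earlier boundaries lie in $C_{t-1}$.

Finally, each $v\notin\mathrm{An}(C_t)$ is sampled from its kernel at the time-$t$ values of its parents. Its noise occurs in no term of a node of $\mathrm{An}(C_t)$. Thus $S_t$ keeps its law, and $W\setminus C_t$ has conditional law $p(\cdot\mid C_t)$. This is $q_t$. ∎

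For the converse, take an oriented path on $0,\dots,n$, with a small *coupling* $\epsilon_e$ on each edge. Its *sign model* has variables $\sigma_k=\pm1$ with kernels $\frac12(1+\sigma_k\sum_{l\to k}\epsilon_{lk}\sigma_l)$.

**Lemma A.3** (Sign Models). Let $\mu$ be the conditional mean of $\sigma_0$ given $\sigma_n$ and some interior signs. Let $\Delta\mu$ be its value at $\sigma_n=1$ minus its value at $\sigma_n=-1$. If the given interior signs are exactly those at the $r$ colliders, then

$$\Delta\mu=2(-1)^r\Big(\prod_e\epsilon_e\Big)\big(1+O(\max_e|\epsilon_e|)\big).$$

Otherwise $\Delta\mu=0$.

*Proof.* The last statement is d-separation. In the first case, $\Delta\mu$ is analytic near zero and vanishes when any coupling does. So it is divisible by $\prod_e\epsilon_e$, and the leading coefficient can be computed modulo all squares $\epsilon_e^2$.

Modulo these squares, the factor $1+a+b$ at a collider $k$ equals $(1+a)(1+b)(1-ab)$, where $ab=\epsilon_{k-1,k}\epsilon_{k+1,k}\sigma_{k-1}\sigma_{k+1}$. Given the colliders, the remaining signs thus form a chain with single-site factors and bonds $1+J\sigma\sigma'$, where $\prod J=(-1)^r\prod_e\epsilon_e$. For such a chain, $\Delta\mu$ is divisible by $\prod J$. This product already contains every coupling, so the single-site factors may be replaced by 1. Then $\mu=\sigma_n\prod J$. ∎

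Given a walk $w_0,\dots,w_n$ in $\mathcal K$, orient the path like the walk and *store* $\sigma_k$ as a coordinate of $w_k$. This defines positive kernels on $\mathcal K$.

An *excursion* from $v$ to $u\in\partial_C(v)$ is a leg to $u$ followed by its reverse. Its turning position is a collider $c\to u\leftarrow c$ or a fork $c\leftarrow u\to c$. The sign at that position may be *discarded*, that is, summed out, and the model still factorises along $\mathcal K$. Indeed, a collider sign has no children, and both children of a fork sign are stored at $c$.

Consider several excursions from $v$ followed by a leg. Store the turning signs at colliders, and discard those at forks. The signs stored in $C$ are then exactly $\sigma_n$ and the collider signs. We call this the *open model* of the walk.

**Proposition A.4** (Different Terms Give Different Laws). Let two schedules have the same treated sets, possibly in different orders. If $T(v,t)\ne T'(v,t')$, then there are positive finite-state kernels and assigned values for which $v$ has different laws under $q_t$ and $q'_{t'}$.

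*Proof.* We induct on the height of $T(v,t)$. If one term is $\mathrm{set}(v)$, take binary variables. Then one law is a point mass and the other has full support.

If $T(v,t)$ comes from step 2 at stage $j$, then $T(v,t)=T(v,j)$. By Proposition A.2 we may replace $t$ by $j$. We then write $C=C_j$, $Z=Z_j$ and $\partial=\partial_C(v)$, and use primes for the other schedule. Up to symmetry, four cases remain.

*Case 1: both roots are* $\mathrm{mech}(v)$. Some parent $u$ has $T(u,s)\ne T'(u,s')$. Take kernels that separate these two laws of $u$. Append to $v$ a noisy copy of $u$, made with separate noise through a positive invertible channel, and let all other kernels ignore it. Since $v$ is outside the first $s$, respectively $s'$, stages, it lies in no boundary occurring in these two terms. Their values are therefore unaffected by the new coordinate and its noise. By Proposition A.2, the new coordinate has different laws under the two schedules.

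*Case 2: the roots are* $\mathrm{post}(v,\partial)$ *and* $\mathrm{mech}(v)$. Take the sign model of a leg from $v$ to $Z$, with small nonzero couplings. By (F1) and Lemma A.3, the mean of $\sigma_0$ under $q_j$ changes with the value assigned to $\sigma_n$. The sign $\sigma_0$ has no parent in the path, so under $\mathrm{mech}(v)$ its mean is always zero.

*Case 3: both roots come from step 2, and* $\partial\ne\partial'$. By Lemma A.1(2) and symmetry, we may assume that there is $w\in\partial\setminus C'$. Take an excursion to $w$ followed by a leg to $Z$, both with respect to $C$. Consider two models, one storing the turning sign and one discarding it.

The two models have the same margin on $W\setminus\{w\}$. By (F2), they give $v$ the same law under $q'_{j'}$. By (F1) and Lemma A.3, the mean of $\sigma_0$ under $q_j$ depends on the value assigned to $\sigma_n$ in exactly one of them. Hence the schedules disagree in at least one model.

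*Case 4: both roots are* $\mathrm{post}(v,\partial)$. Some $u\in\partial$ has $T(u,j)\ne T'(u,j')$. By induction, there are kernels, assigned values and a function $\varphi$ for which

$$a=E_{q_j}\varphi(u)\ne E_{q'_{j'}}\varphi(u)=a'.$$

Call the coordinates of this model *old*. The sets $Z$ and $Z'$ both meet $\partial$, and they are equal or disjoint. Both have been treated by stage $j$ of the first schedule and by stage $j'$ of the second.

Form a walk from three parts: an excursion to $u$; if $Z\ne Z'$, an excursion to some $u'\in Z'\cap\partial$; and a leg to $Z$. Add its open model as new coordinates, with the following couplings.

- The edge that reaches the turning position at $u$ has coupling $\delta\varphi(u)$.
- If $Z\ne Z'$, the edge that reaches the turning position at $u'$ has coupling $\epsilon\xi$, where $\xi$ is a further fair sign stored at $u'$.
- All other edges have a small fixed coupling $\epsilon\ne0$.

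The model factorises along $\mathcal K$, because each of $u,u'$ is the head of its edge or a parent of that head. At $\delta=0$, the old and new coordinates are independent under $p$, and hence under both schedules.

Let $\Delta$ and $\Delta'$ take differences in the values assigned to $\sigma_n$ and $\xi$. If $Z=Z'$, let $\Delta'$ be the identity. By Lemma A.3,

$$\Delta E_p(\sigma_0\mid C)=\delta\varphi(u)H+O(\delta^2),$$

where $H$ depends only on new coordinates. If $Z=Z'$, then $H$ has a constant nonzero sign. If $Z\ne Z'$, the same is true of $\xi H$. Using (F1) and the independence at $\delta=0$, we obtain

$$\Delta\Delta'E_{q_j}\sigma_0=\delta\,c\,a+O(\delta^2),\qquad c\ne0 .$$

For the second schedule, first take the difference in the coordinate stored in $Z'$. This is $\xi$ if $Z\neq Z'$, and $\sigma_n$ otherwise. The mean $E_p(\sigma_0\mid C')$ involves the old coordinates only through $\delta\varphi(u)$. Its difference vanishes at $\delta=0$, since the path is then cut before either coordinate enters. So this difference has the form $\delta\varphi(u)H'+O(\delta^2)$, with $H'$ depending only on new coordinates. The same argument now gives

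$$\Delta\Delta'E_{q'_{j'}}\sigma_0=\delta\,c'a'+O(\delta^2).$$

Neither $c$ nor $c'$ depends on $\varphi$. If $c=c'$, the two expressions differ for small $\delta\neq0$. If $c\ne c'$, they differ after replacing $\varphi$ by the constant 1. In either case, the laws of $v$ differ for some assigned values. ∎

The next lemma uses the standard unravelling of a graph into a tree.

**Lemma A.5** (Trees Suffice). If an admissible refinement is discordant for $\mathcal D,\mathcal D'$, then so is an admissible tree.

*Proof.* Let $T(y,m)\ne T'(y,m)$ in $\mathcal K$. Let the nodes of $\mathcal K_R$ be the walks from $y$ of length at most $R$, each labelled like its last node. Join each walk to its one-step extensions, orienting the edge as in $\mathcal K$. This gives a finite tree. Projection to the last node maps open walks to open walks, so $\mathcal K_R$ is admissible.

Follow unequal corresponding children from $(y,m,m)$ until the roots differ. This gives a finite sequence of triples $(v,t,t')$. For each $v$ in the sequence and each stage of either schedule, fix one leg to each boundary node. Choose $R$ large enough that all these legs can be lifted successively.

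At each lift $\tilde v$ reached in this way, the stages of exposure are those of $v$, since the chosen legs lift and all legs project. So Algorithm 1 uses the same steps and times at $\tilde v$ as at $v$. If the two roots at $\tilde v$ differ, we are done. Otherwise, lift the edge or leg to the next node of the sequence and continue.

At the last triple, either different steps apply, or some $u$ lies in just one of the two boundaries. In the latter case, a lift of $u$ lies in one boundary of $\tilde v$. It is not in the other, since a leg to it would project to a leg to $u$. So the roots differ in $\mathcal K_R$ as well. ∎

**Proof of Theorem 3.3.** Let an admissible $\mathcal K$ generate a density. That density is Markovian to each $\mathcal D\in\mathbb D$, so the parents in (1) may be replaced by all predecessors. Thus (1) is the law of $\lambda^{-1}(\boldsymbol Y)$ under $q_m$ for the schedule of $\mathcal D$. The first stage performs the conditioning on the selection nodes.

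If (T) holds, no admissible refinement is discordant, by Lemma A.5. By Proposition A.2, all DAGs then give the same joint law of $\boldsymbol Y$. If (T) fails, apply Proposition A.4 to a discordant admissible tree. This gives a positive finite-state structural density on which two effects differ.

For decidability, we use the theorem that one can decide whether a monadic second-order sentence holds in some finite labelled oriented tree (Thatcher and Wright, 1968; Courcelle, 1990). Reachability among pairs consisting of a node and one of finitely many states is expressible in this logic, with one set variable per state.

Taking the state to be the direction of arrival expresses open walks. Hence it expresses admissibility, boundaries and exposure. For fixed $\mathcal D,\mathcal D'$, we can therefore express that the roots at $(v,t,t')$ differ. We can also express that they agree and have $(u,s,s')$ as corresponding children. Discordance is then reachability with states $(t,t')$. Since $\mathbb D$ is finite, the failure of (T) is the satisfiability of one computable sentence. ∎

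**Proof of Corollary 3.4.** The integrand of (1) is now $p(\boldsymbol v)/p(x\mid\mathrm{pa}_{\mathcal D}(x))$. So we may use the two-stage schedule with $S_2=Z_1\cup\lambda^{-1}(\mathrm{Pa}_{\mathcal D}(X))$.

*Necessity.* Suppose that an admissible marked walk is active for $\mathcal D$ but not for $\mathcal D'$. Turn it into an oriented path with arrowheads exactly at its colliders. To do so, insert a hidden fork between consecutive colliders, and a selection collider between consecutive positions of which neither is a collider. This path is an admissible refinement. Take its sign model. By Lemma A.3 and (F1), the interventional mean of $\sigma_0$ depends on $\sigma_n$ under $\mathcal D$ and not under $\mathcal D'$.

*Sufficiency.* Assume the condition on marked walks. Fix an admissible $\mathcal K$ and two DAGs, with $C=C_2$ and $C'=C_2'$. Let $\Omega(v)$ be the set of walks from $v$ to $Z_2$ that are open given $C$, with $\Omega(v)=\emptyset$ for $v\in C$. Define $\Omega'$ likewise. Deleting the hidden and selection positions from a walk in $\Omega(y)$ or $\Omega'(y)$ gives an admissible marked walk. Hence $\Omega(y)=\Omega'(y)$ for every $y\in\lambda^{-1}(\boldsymbol Y)$.

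The two schedules have the same terms at time 1. If $v\notin Z_2$ and $\Omega(v)=\emptyset$, then $T(v,2)=T(v,1)$. This is immediate for $v\in S_2$. Otherwise $v$ is not exposed at stage 2 and its parents satisfy the same hypothesis, so induction applies.

We now show, by induction along $\mathcal K$, that $\Omega(v)=\Omega'(v)$ implies $T(v,2)=T'(v,2)$. Only nonempty $\Omega(v)$ remains.

Suppose that $\Omega(v)$ contains a leg. If a leg from $v$, for either set, ended in $C\triangle C'$, take a shortest one. Its excursion, followed by the leg in $\Omega(v)$, would lie in exactly one of $\Omega(v)$ and $\Omega'(v)$. So no such leg exists, and the boundaries agree by Lemma A.1(2). The children are $\mathrm{set}$ leaves or terms at time 1, and they agree too.

If $\Omega(v)$ contains no leg, then either both terms use step 2 at stage 1, or both use step 3. In the latter case $\Omega(u)=\Omega'(u)$ for each parent $u$, and induction applies. Proposition A.2 now gives structural identifiability.

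*Complexity.* A violation can be found nondeterministically by guessing two DAGs and then the walk, one position at a time. For each local Markov statement, two bits record whether an open segment is pending from either side. Two more bits record activity. This uses polynomial space.

For hardness, take a 3-CNF formula. Arrange a set $U$ in layers: first a node $A$, then one layer per clause containing its literal occurrences, and last $Y$. Let $\boldsymbol V=U\cup\{X\}$. Consider the statements

- $P\perp Q\mid U\setminus\{P,Q\}$, for $P,Q$ at least two layers apart;
- $P\perp Q$, for contradictory literals $P,Q$.

Impose each statement by a complete DAG minus one edge, with $X$ last. No walk is active for these DAGs. Add one more DAG that is complete on $U$ with $A$ first, and whose only further edge is $X\to A$.

An admissible walk active for this last DAG reaches $A$ before $X$. Up to that point it has no colliders, visits every layer and contains no contradictory literals. Conversely, choosing one true literal per clause gives an admissible active walk. So (T) fails exactly when the formula is satisfiable. ∎

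**Proof of Theorem 3.5.** Necessity is part of Theorem 3.3. In cases 1–3, we give one admissible $\mathcal K$ that generates every compatible density. The claims then follow from Theorem 3.3 and Propositions A.2 and A.4.

In case 1, take any DAG represented by the distinguished candidate.

In case 2, keep the edges common to the commonly ordered DAGs. Under a compatible density, each node is independent of each omitted predecessor given the other predecessors. Positive densities have the intersection property, so the density factorises along the common subgraph.

In case 3, each candidate is Markov equivalent to its skeleton. By the Hammersley–Clifford theorem (Lauritzen, 1996), the compatible densities are those that factorise over the cliques of the common skeleton. Let $\mathcal K$ have the nodes of $\boldsymbol V$ as sources, with one selection child for each maximal clique. Any positive clique potential $\psi$ is the density at $0$ of a centred normal variable with variance $1/(2\pi\psi^2)$. So $\mathcal K$ generates exactly these densities.

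In case 4, the effect under $\mathcal D$ is $p(y\mid x)$ if $\mathcal D$ has a directed path from $X$ to $Y$, and $p(y)$ otherwise. Suppose that simultaneous identifiability fails. Then both kinds of DAG occur, and $X,Y$ are dependent under some compatible $p$.

Let $I(P,Q)$ be the squared Hellinger distance between the joint law of two nodes and the product of their margins. A dependent pair $P,Q$ is joined by a collider-free path in every candidate. If one such path has an interior node $A$, then $P\perp Q\mid A$. By Jensen's inequality, $I(P,A)\ge I(P,Q)$, with equality only if $P\perp A\mid Q$. By the intersection property, equality would give $P\perp Q$. So the inequality is strict, and likewise $I(A,Q)>I(P,Q)$.

Downward induction on $I$ now shows that every dependent pair is connected in the common skeleton. Hence all candidates share one collider-free path from $Y$ to $X$. As a marked walk it is admissible, and it is active exactly for the DAGs that direct it away from $X$. By Corollary 3.4, (T) fails. ∎

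**Proof of Theorem 3.6.** By Theorem 2.2, it suffices to show that linked $\mathcal H,\mathcal H'$ give the same effect. For link (c), this follows from Proposition A.2, as in the proof of Theorem 3.3.

In a strictly acyclic MPDAG, the nodes of a chain component $\tau$ share their parents, and $p=\prod_\tau p(\tau\mid\mathrm{Pa}(\tau))$ (Teh et al., 2025, Propositions A.1 and A.2). Let $P,Q$ be disjoint sets with $P\subseteq\mathrm{Pa}(V)\subseteq P\cup Q$ for all $V\in Q$. The chain rule, applied in the order of the components, gives

$$p(Q\mid P)=\prod_\tau p(Q\cap\tau\mid\mathrm{Pa}(\tau)).\tag{3}$$

Both $\mathcal H$ and $\mathcal H'$ inherit the path condition. So a component that meets the set $N$ of Theorem 2.2 contains no treatment.

For link (a), let $\boldsymbol X^*$ be the set of treatments named there, and group them into classes $Q$ with a common parent set $P_Q$. By (3), in either graph,

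$$\frac{p(\boldsymbol V)}{\prod_Qp(Q\mid P_Q)}=\prod_\tau p(\tau\setminus\boldsymbol X^*\mid\tau\cap\boldsymbol X^*,\mathrm{Pa}(\tau)).$$

The components that meet $N$ have their parents in $N\cup\boldsymbol X^*$. Keeping $\boldsymbol X^*$ fixed, integrate out the other components in reverse order, and then the remaining nodes outside $\boldsymbol Y$. This gives (2). The left side is the same for both graphs, so the effects agree.

For link (b), the two graphs $RM$ have the same nodes, skeleton and unshielded colliders (Frydenberg, 1990). In particular, $N$ is the same. Call two nodes of $N$ *neighbours* if they share a chain component in either graph, or are joined by an edge that the graphs orient oppositely. Let $Q$ be a connected class of this relation.

If $U\notin Q$ is a parent of $A\in Q$ in one graph, then it is a parent of $A$ in both. We claim that it is also a parent of every neighbour $B$ of $A$. This is clear if $A$ and $B$ share a component. Otherwise, say that $A\to B$ in $\mathcal H$ and $B\to A$ in $\mathcal H'$. Equality of the unshielded colliders makes $U$ and $B$ adjacent, and strict acyclicity of $\mathcal H$ forces $U\to B$.

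Thus all nodes of $Q$ have the same set $P_Q$ of parents outside $Q$, in both graphs. By (3), both integrands in (2) equal $\prod_Qp(Q\mid P_Q)$. ∎
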